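# Horizon-Free Reinforcement Learning from Advantages Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An advantage function can be much simpler than the value function or the dynamics behind it. We determine when a model of the advantage alone is enough to learn a near-optimal policy from a number of episodes that does not grow with the horizon. For any finite class $F$ of bounded functions containing the optimal advantage, we define a *splitting dimension* $D(\varepsilon)$ that makes no reference to dynamics. We prove that the horizon-free sample complexity of reaching regret $\varepsilon$ per step is $D(\varepsilon)/\varepsilon^2$, up to logarithmic factors in $|F|$ and in the accuracy. The upper bound uses only the residual of Direct Advantage Estimation. It tolerates hidden state, feedback only at the end of an episode, and adversarial changes of the environment. The lower bound holds in a fixed environment with known transitions, even if the agent is given the value function of every hypothesis. A sequential version of the dimension characterizes the sample complexity at each fixed horizon. For two-action classes with unit gaps, finite or infinite, horizon-free learning is possible exactly when the Littlestone dimension is finite. Otherwise the number of episodes grows at least linearly with the horizon.

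## 1 Introduction

A reinforcement learning (RL) agent may take thousands of actions before it learns how well it did, and it must then work out which of them mattered. Pan et al. (2022) approached this credit assignment problem by treating the advantage function as the causal effect of an action. Their method, Direct Advantage Estimation (DAE), fits the return by a sum of advantages and needs no value function. They also argued that advantages, like causal representations, should be stable under distribution shift. This raises the hope that a simple advantage function makes an environment easy to learn, however long its episodes are.

Figure 1 shows that simplicity is not enough. The advantage there is known up to one threshold among $n$. If each episode has one decision, $O(\log n)$ episodes suffice for constant accuracy. Now let an episode have $H\gg n$ decisions, and let the agent try the threshold $j$. The observation soon alternates between $j-1$ and $j$. If the true threshold is anything other than $j$, about half of the answers are wrong. The return then says almost nothing about where to look next.

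$$0\;\rightleftarrows\;1\;\rightleftarrows\;2\;\rightleftarrows\;\cdots\;\rightleftarrows\;n$$

*Figure 1: At position $z$, answering 0 moves the agent right and answering 1 moves it left, where possible. The correct answer is $\mathbb 1\{z\ge i\}$ for an unknown $i\in\{1,\dots,n\}$. Each wrong answer costs one unit. The total is reported at the end, with noise of order $H$.*

Which classes of advantage functions allow an environment to conceal credit in this way? We answer this for every finite class. The answer depends on whether a prior over the class can be split into moderate *signed* reweightings, each of which regards some policy as optimal everywhere. When it can, **Direct Advantage Weighting** (DAW) learns from DAE residuals at a rate independent of the horizon. When it cannot, convex duality produces an environment in which every agent needs comparably many episodes.

Our contributions are as follows.

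- We characterize the horizon-free sample complexity of every finite advantage class (Theorem 1), and its sample complexity at every fixed horizon (Theorem 2).
- We deduce that value functions, a transition model, full observability and stationarity together give little help in the worst case over environments.
- We show that a two-action class with unit gaps is learnable independently of the horizon if and only if it is online learnable (Corollary 1).

## 2 Background

We consider finite Markov decision processes (MDPs) with horizon $H$ and action set $\mathcal A$. States include the time step, and rewards may be random. The return $G=\sum_{h=1}^H r_h$ satisfies $|G|\le 10H$. This covers rewards in $[-1,1]$, and the constant leaves room for our constructions. We write $V^*$ and $Q^*$ for the optimal value functions, $A^*=Q^*-V^*$ for the optimal advantage, and $J^*=\mathbb E V^*(s_1)$.

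**Advantage classes.** Each state $s$ emits an observation $\phi(s)$ in a finite set $\mathcal Z$. An *advantage class* is a finite set $F$ of at least two functions $f:\mathcal Z\times\mathcal A\to[-1,0]$ with $\max_a f(z,a)=0$ for all $z$. An MDP *realizes* $f$ if
$$A^*(s,a)=f(\phi(s),a)\qquad\text{for all } s,a.$$
Thus one action costs at most one unit, while values may be of order $H$. This expresses the idea that actions have local effects, and is called recoverability in imitation learning (cf. Ross et al., 2011). Nothing else is assumed about the MDP, and the observations need not be Markov. We reserve an observation $\bot$ at which every $f$ vanishes, to pad episodes that end early.

The *gap vector* $g_{z,a}\in[0,1]^F$ has coordinates $g_{z,a}(f)=-f(z,a)$.

**Accuracy.** An agent has *accuracy $\varepsilon$ over $T$ episodes* if $\mathbb E\sum_{t=1}^T(J_t^*-G_t)\le\varepsilon HT$. We prove upper bounds in a demanding protocol and lower bounds in a generous one.

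**The shifting protocol.** An unknown $f^*\in F$ is fixed. Before each episode, an adversary who sees the past chooses any MDP that realizes $f^*$. The agent sees only the observations and, at the end, the return. Let $N_H^+(\varepsilon)$ be the least $T\ge1$ for which some agent guarantees accuracy $\varepsilon$.

**The informed protocol.** The agent is given a family $(M_f)_{f\in F}$ of MDPs that differ only in their rewards, with $M_f$ realizing $f$. It therefore knows the transitions and the value function of every hypothesis. It interacts with one fixed, unknown member and sees all states and rewards. Let $N_H^-(\varepsilon)$ be the least $T\ge 1$ such that, for every family, some agent has accuracy $\varepsilon$ in all its members. Clearly $N_H^-(\varepsilon)\le N_H^+(\varepsilon)$.

## 3 Revisiting the return decomposition

DAE is built on the residual $G-\sum_h f(z_h,a_h)$. For the true advantage, this residual consists of the initial value and the randomness of the environment, which Pan and Schölkopf (2024) call luck. It is therefore uncorrelated with the agent's own randomization.

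**Proposition 1.** *Suppose that the agent draws a bounded number $\mu_h$ together with each action $a_h$. Suppose also that $\mu_0=1$ and that the mean of $\mu_h$, given everything up to and including $s_h$, is $\mu_{h-1}$. Then*
$$\mathbb E\Big[\mu_H\Big(G-\sum_{h=1}^H A^*(s_h,a_h)\Big)\Big]=J^*.$$

All proofs are in Appendix A. The case $\mu_h\equiv1$ is the performance difference identity (Kakade and Langford, 2002): regret equals the expected sum of gaps. The general case is a form of the orthogonality used in g-estimation (Robins, 2004).

Proposition 1 lets us multiply the residual of each hypothesis $f$ by its own random weight $w(f)$ of mean one. This leaves the expected score of the true hypothesis unchanged. We want to correlate the weights with the policy so that the average hypothesis scores no better than the agent did. The true hypothesis then gains on the others by the amount of the agent's regret.

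Negative weights are essential for this. Let the hypotheses be $x\in\{\pm1\}^n$, where $x_j$ is the correct action at observation $j$ and the other action has gap one. Take the uniform prior, and play a uniformly random $y\in\{\pm1\}^n$. A nonnegative reweighting under which $y$ has no gaps must concentrate on $x=y$, and its second moment is $2^n$. The signed reweighting $w(x)=1+\sum_j x_jy_j$ also gives every action of $y$ weighted gap zero. Its second moment is only $n+1$.

## 4 Direct Advantage Weighting

We now turn this observation into a complexity measure. A *prior* is a distribution $p$ on $F$ with full support. It defines the inner product $\langle x,y\rangle=\sum_f p(f)x(f)y(f)$ and the norm $\|\cdot\|$ on $\mathbb R^F$. We write $\mathbf 1$ for the all-ones vector.

**Definition 1.** A *weight* is a vector $w\in\mathbb R^F$ with $\langle w,\mathbf 1\rangle=1$. Its *unresolved gap* is
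$$u(w)=\max_{z}\min_{a}\,\langle w,g_{z,a}\rangle .$$
A *split* of $p$ is a finitely supported random weight with $\mathbb Ew=\mathbf 1$. The *splitting dimension* of $F$ is
$$D(\varepsilon)=\sup_p\ \inf\big\{\mathbb E\|w\|^2:\ w\text{ is a split of }p,\ \ \mathbb E\,u(w)\le\varepsilon\big\}.$$

The observation $\bot$ ensures $u\ge0$. A partition of $F$ gives a split: draw a part $P$ with probability $p(P)$ and set $w=\mathbb 1_P/p(P)$. Then $\mathbb E\|w\|^2$ is the number of parts. So $D$ counts, in a signed and fractional sense, the groups into which the hypotheses must be divided before each group agrees on a policy. In particular $1\le D(\varepsilon)\le|F|$.

---

**Algorithm 1** Direct Advantage Weighting

**Input:** accuracy $\varepsilon$ and a number $d>D(\varepsilon)$. Set $K=330$, $\eta=\varepsilon/d$, $b=22K/\eta$ and $\beta=\eta/(2000K)$. Start with the uniform prior $p$.

In each episode:

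1. Draw $w$ from a split of $p$ with $\mathbb E\,u(w)\le\varepsilon$ and $\mathbb E\|w\|^2\le d$.
2. At each step, play $a_h\in\arg\max_a\sum_f p(f)w(f)f(z_h,a)$.
3. Observe $G$ and compute the residuals $Y(f)=\big(G-\sum_h f(z_h,a_h)\big)/H$.
4. Set $y(f)=(w(f)-1)\,\mathbb 1\{|w(f)-1|\le2b\}$ and $\tilde w=\mathbf 1+y-\mathbb Ey$.
5. Multiply each $p(f)$ by $\exp(\beta\tilde w(f)Y(f))$ and normalize.

---

Our main theorem says that this algorithm is nearly optimal for every class.

**Theorem 1.** *There is a universal constant $C$ such that the following hold for every advantage class $F$ and every $\varepsilon\in(0,1]$.*

*(i) For every $H$, Algorithm 1 gives*
$$N_H^+(3\varepsilon)\le C\,\frac{D(\varepsilon)\log|F|}{\varepsilon^2}.$$

*(ii) For every $H$,*
$$N_H^-(\varepsilon/5)\ge\frac1C\min\{D(3\varepsilon),\ \varepsilon^2H\}.$$

*(iii) Let $\Lambda=\log(24/\varepsilon)$. If $D(3\varepsilon)\ge C\Lambda$, then*
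$$\sup_H N_H^-\Big(\frac{\varepsilon}{48\Lambda}\Big)\ge\frac1C\,\frac{D(3\varepsilon)}{\varepsilon^2}.$$

Three consequences follow.

(1) *Directness.* Algorithm 1 never estimates a value or a transition, while the agent in (ii) and (iii) is given both. At long horizons, this information saves only logarithmic factors in the worst case.

(2) *Invariance.* The upper bound allows rewards and transitions to change arbitrarily, provided the optimal advantage is preserved. The lower bounds use a fixed MDP. Robustness to such shifts is thus nearly free, whatever the class.

(3) *No slow growth.* Let $\varepsilon\le1/3$, and suppose that $T=N_H^-(\varepsilon/5)$ is below $\varepsilon^2H/C$ at a single horizon $H$. By (ii), $D(3\varepsilon)\le CT$. By (i), $O(T\log|F|/\varepsilon^2)$ episodes then suffice for accuracy $9\varepsilon$ at every horizon.

Theorem 1 leaves open what happens when $D$ is large compared with $H$. In that regime it can pay to split gradually, in response to the observations that actually occur.

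**Definition 2.** A *splitting strategy* for $p$ starts at $w_0=\mathbf 1$. On seeing $z_h$, it draws a weight and an action $(w_h,a_h)$ from a finitely supported distribution, which may depend on the past, such that $w_h$ has mean $w_{h-1}$. Its cost is
$$\frac1H\sum_{h=1}^H\langle w_h,g_{z_h,a_h}\rangle+\eta\|w_H\|^2 .\tag{1}$$
Call $d\ge1$ *admissible* if, with $\eta=\varepsilon/d$, every prior has a strategy whose expected cost is at most $2\varepsilon$ against every adaptive choice of observations. Let $D_H(\varepsilon)$ be the infimum of the admissible $d$.

Algorithm 1 extends to this case. The strategy replaces steps 1 and 2, and the martingale truncation of Lemma 1 below replaces step 4.

**Theorem 2.** *There is a universal constant $C$ such that, for every advantage class $F$, every $H$ and every $\varepsilon\in(0,1]$,*
$$N_H^-(\varepsilon/5)\ge \frac{D_H(\varepsilon)}C,\qquad N_H^+(3\varepsilon)\le C\,\frac{D_H(\varepsilon)\log|F|}{\varepsilon^2},$$
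*and*
$$\min\{D(3\varepsilon)/6,\ 2\varepsilon^2H\}\le D_H(\varepsilon)\le D(\varepsilon).\tag{2}$$

Hence a collection of classes is learnable from $\mathrm{poly}(H,1/\varepsilon,\log|F|)$ episodes, in either protocol, exactly when $D_H(\varepsilon)$ obeys such a bound.

## 5 Examples

Theorem 1 reduces a question about all environments to a calculation on the class. We carry it out for five families. A set $\Pi$ of policies $\pi:\mathcal Z\setminus\{\bot\}\to\{0,1\}$ defines the *unit-gap class* of functions $f_\pi(z,a)=-\mathbb 1\{a\ne\pi(z)\}$.

### 5.1 Finite classes

**Proposition 2.**

*(a) If the gap vectors span a space of dimension $r$, then $D(\varepsilon)\le r+1$.*

*(b) A unit-gap class of Littlestone dimension $\ell$ has $D(2\varepsilon)\le\varepsilon^{-\ell}\log(1/\varepsilon)+2$ for $\varepsilon\in(0,1)$.*

*(c) The unit-gap class of thresholds $\pi_i(z)=\mathbb 1\{z\ge i\}$, with $i,z\in\{1,\dots,n\}$, has $D(1/6)\ge n/18$.*

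*(d) The unit-gap class of parities on $n$ bits has $D(1/4)\ge2^n/4$.*

*(e) For $n\ge2$, there are scores $q_x(z,a)$ on $n$ actions, affine in $x\in\{0,1\}^n$, such that the class $f_x(z,a)=q_x(z,a)-\max_{a'}q_x(z,a')$ has $D(1/4)\ge2^n/4$.*

Part (a) agrees with the known tractability of linear $Q^*/V^*$ models (Du et al., 2021). Part (b) shows that low rank is not necessary: the $n$ policies that each answer 1 at a single observation have rank $n$, but $\ell=1$. Parts (c) and (d) show that neither the VC dimension nor the Littlestone dimension bounds the cost polynomially. Part (e) shows that centering a linear score by its maximum can make learning exponentially hard.

### 5.2 Infinite classes

For unit gaps we obtain a qualitative characterization with no dependence on the size of the class. Here $\mathcal Z$ and $\Pi$ may be infinite, and the agent faces a fixed unknown MDP that realizes some $f_\pi$.

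**Corollary 1.** *If $\Pi$ has finite Littlestone dimension, every accuracy $\varepsilon>0$ is achievable with a number of episodes independent of $H$. Otherwise, accuracy $1/90$ requires $\Omega(H)$ episodes.*

A long episode in a fixed environment therefore imposes the same learnability condition as an adversary in online classification.

## 6 Related work

Learning advantages in place of action values goes back to Baird (1993). Murphy (2003) and Robins (2004) modeled only the optimal advantage in order to estimate treatment regimes from logged data. Pan et al. (2022) introduced DAE for on-policy estimation, and Pan and Schölkopf (2024) extended it to off-policy data. These works do not address the cost of exploration.

Du et al. (2021) proved that linear $Q^*/V^*$ models are learnable, and Liu et al. (2025a) obtained $\sqrt T$ regret for them. Weisz et al. (2021, 2022) proved exponential lower bounds when only $Q^*$ is linear. Proposition 2(e) is modeled on the hypercube construction of the second paper. Horizon-free bounds for tabular MDPs were requested by Jiang and Agarwal (2018) and obtained, for example, by Zhang et al. (2022). That literature bounds the number of states and lets one action decide the whole return. We bound the effect of an action and allow any number of states.

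Decision-estimation coefficients bound the complexity of general model classes (Foster et al., 2021). Variants give model-free guarantees and allow changing environments (Foster et al., 2023; Chen and Rakhlin, 2025; Liu et al., 2025a,b). These coefficients optimize over policies and environments, whereas $D$ involves only the gap vectors. For policy classes, Jia et al. (2023) characterized learning with a simulator by the spanning capacity, and Li et al. (2026) determined the worst-case online cost at a given capacity. We know of no earlier characterization of horizon-free learning from an advantage class.

Several of our tools are classical. Splitting a belief, and the variation argument behind (2), come from repeated games with incomplete information (Aumann and Maschler, 1995). Our passage to conjugates follows the dual game of De Meyer (1996), and the resulting environment steers a vector in the manner of Blackwell (1956). Lemma 1 is a version of Gundy's (1968) decomposition. The weights in Proposition 2(a) resemble the estimators of linear bandits (Dani et al., 2008), and the duality between estimators and information is related to that of Lattimore and György (2021). Proposition 2(b) uses the good sets of Malliaris and Shelah (2014). The route through thresholds in Corollary 1 parallels that of Alon et al. (2019) for private learning.

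## 7 Conclusions and future directions

We have shown that one quantity, computed from an advantage class alone, determines how many episodes credit assignment needs over arbitrarily long horizons. Reweighted DAE residuals attain this number up to logarithmic factors, without values, a model or stationarity.

Three limitations suggest further work. (1) Our bounds differ by a factor $\log|F|$ and by a rescaling of the accuracy. At a fixed horizon they also differ by a factor $\varepsilon^{-2}$. (2) The results concern samples only. DAW enumerates the class and must find a split, so it is not computationally efficient in general. (3) We assumed exact realizability and measured regret on the scale of $H$ maximal gaps. A horizon-free characterization on the scale of a single gap remains open.

## A Proofs

We prove Theorem 2 before Theorem 1, which uses it. Throughout, $K=330$. For a trajectory we write
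$$L=\frac1H\sum_{h=1}^Hg_{z_h,a_h}\in[0,1]^F,\qquad \bar L=\langle L,\mathbf 1\rangle .$$

### A.1 Proof of Proposition 1

Let $\xi_h=r_h+V^*(s_{h+1})-Q^*(s_h,a_h)$, with $V^*(s_{H+1})=0$. Telescoping gives
$$G-\sum_hA^*(s_h,a_h)=V^*(s_1)+\sum_h\xi_h .$$
The martingale property of $\mu$ gives $\mathbb E[\mu_HV^*(s_1)]=J^*$ and $\mathbb E[\mu_H\xi_h]=\mathbb E[\mu_h\xi_h]$. The last expectation vanishes, because $\xi_h$ has mean zero given everything up to and including $(\mu_h,a_h)$. ∎

### A.2 Truncating a martingale

Both bounds require us to make a martingale bounded without knowing its future law.

**Lemma 1.** *Let $X_0,\dots,X_H$ be a real square-integrable martingale for a filtration $(\mathcal F_h)$. Let $b>0$ and $\sigma^2=\mathbb E(|X_H|-b)_+^2$. There is a martingale $\tilde X$ with $\tilde X_0=X_0\mathbb 1\{|X_0|\le2b\}$ and*
$$|\tilde X_h|\le8b,\qquad\mathbb E(X_H-\tilde X_H)^2\le K\sigma^2,\qquad\mathbb E|X_H-\tilde X_H|\le K\sigma^2/b .$$
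*Moreover, $\tilde X_h$ is determined by $X_0,\dots,X_h$ and the conditional laws of $X_j$ given $\mathcal F_{j-1}$ for $j\le h$.*

*Proof.* Let $\tau$ be the first $h\ge0$ with $|X_h|>2b$, or $\infty$ if there is none. Put
$$X'_h=X_h\mathbb 1\{\tau>h\},\qquad B_h=\sum_{j=1}^h\mathbb E\big[X_j\mathbb 1\{\tau=j\}\,\big|\,\mathcal F_{j-1}\big].$$
Taking conditional expectations in $X_j\mathbb 1\{\tau>j-1\}=X'_j+X_j\mathbb 1\{\tau=j\}$ gives
$$B_j-B_{j-1}=X'_{j-1}-\mathbb E[X'_j\mid\mathcal F_{j-1}].$$
Hence $X'+B$ is a martingale and $|B_j-B_{j-1}|\le4b$. Let $\tau'$ be the first $h$ with $|B_h|>2b$, and let $\tilde X$ be $X'+B$ stopped at $\tau'$. Then $|\tilde X_h|\le2b+6b$. The initial value and the last assertion follow from the construction.

The process $(|X_h|-b)_+^2$ is a submartingale, and $|X_\tau|\le2(|X_\tau|-b)$ when $\tau\le H$. Thus $\mathbb E[X_\tau^2;\tau\le H]\le4\sigma^2$. It follows that
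$$\mathbb P(\tau\le H)\le\sigma^2/b^2,\qquad\mathbb E\sum_j|B_j-B_{j-1}|\le\mathbb E[|X_\tau|;\tau\le H]\le2\sigma^2/b .$$
By Markov's inequality, $\mathbb P(\tau'\le H)\le\sigma^2/b^2$. So the event $E=\{\min(\tau,\tau')\le H\}$ has probability at most $2\sigma^2/b^2$.

Outside $E$ we have $|X_H-\tilde X_H|=|B_H|\le2b$. This contributes at most $2\sigma^2/b$ to the first moment and $4\sigma^2$ to the second. On $E$ we have $|X_H-\tilde X_H|\le(|X_H|-b)_++9b$. This contributes at most $2\sigma^2+162b^2\,\mathbb P(E)\le326\sigma^2$ to the second moment. By Cauchy–Schwarz, it contributes at most $26\sigma^2/b$ to the first. ∎

### A.3 An environment that conceals credit

**Lemma 2.** *Let $1\le d<D_H(\varepsilon)$ and $\eta=\varepsilon/d$. There exist a prior $p$, transition probabilities on the histories $s_h=(z_1,a_1,\dots,z_h)$, a vector $m_0\in[-2,2]^F$, and vectors $m_h=m(s_h)\in[-8,8]^F$ with the following properties.*

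*(a) Under every policy, $m_0,\dots,m_H$ is a martingale for the filtration generated by the pairs $(s_h,a_h)$.*

*(b) $\langle m_0,\mathbf 1\rangle\ge-4K\eta$.*

*(c) With $e=m_H-L+\bar L\mathbf 1$, every policy $\pi$ satisfies $\mathbb E_\pi\bar L\ge\varepsilon$ and $\mathbb E_\pi\|e\|^2\le16K\eta\,\mathbb E_\pi\bar L$.*

*Proof.* Since $d$ is not admissible, there is a prior $p$ for which no strategy guarantees expected cost at most $2\varepsilon$. Let $\mathcal X=\{x\in\mathbb R^F:\langle x,\mathbf 1\rangle=0\}$. For a function $\psi$ on $\mathcal X$, let $\operatorname{vex}\psi(x)$ be the infimum of $\mathbb E\psi(x')$ over finitely supported $x'$ with mean $x$. This is the largest convex minorant of $\psi$. Define on $\mathcal X$
$$U_H(x)=\eta\|x\|^2,\qquad U_{h,z}=\operatorname{vex}\Big[x\mapsto U_h(x)+\tfrac1H\min_a\langle\mathbf 1+x,g_{z,a}\rangle\Big],\qquad U_{h-1}=\max_zU_{h,z}.$$
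By backward induction, each of these functions is finite, convex and bounded below by $c\|x\|^2-c'$ for some $c>0$ and $c'$. A strategy that nearly attains the infimum at each step guarantees an expected cost arbitrarily close to $\eta+U_0(0)$. Since $\eta\le\varepsilon$, we conclude that $U_0(0)\ge\varepsilon$.

Let $\Psi_h$ and $\Psi_{h,z}$ be the convex conjugates of $U_h$ and $U_{h,z}$ on $\mathcal X$. They are finite, and $\Psi_H(v)=\|v\|^2/(4\eta)$. Write $\bar g=\langle g,\mathbf 1\rangle$ and $g^\circ=g-\bar g\mathbf 1$. Conjugation is unaffected by $\operatorname{vex}$ and turns a minimum into a maximum, so
$$\Psi_{h,z}(v)=\max_a\big[\Psi_h(v-g^\circ_{z,a}/H)-\bar g_{z,a}/H\big].\tag{3}$$
The conjugate of a maximum of finitely many finite convex functions is the convex hull of their conjugates, and the infimum defining this hull is attained (Rockafellar, 1970, Theorem 16.5). Hence every $v\in\mathcal X$ admits probabilities $\lambda_z$ and vectors $v^z\in\mathcal X$ with
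$$v=\sum_z\lambda_zv^z,\qquad\Psi_{h-1}(v)=\sum_z\lambda_z\Psi_{h,z}(v^z).\tag{4}$$

We now define the transitions. Let $v_0$ be a subgradient of $U_0$ at $0$, so that $\Psi_0(v_0)=-U_0(0)\le-\varepsilon$. At step $h$, apply (4) to $v_{h-1}$ and draw $z_h$ from $\lambda$. After the action $a_h$, set
$$v_h=v^{z_h}-g^\circ_{z_h,a_h}/H.$$
The states are the histories that can occur. By (3) and (4), $\Psi_h(v_h)-\frac1H\sum_{j\le h}\bar g_{z_j,a_j}$ is a supermartingale under every policy. Therefore
$$\mathbb E_\pi\bar L\ge\varepsilon+\frac{\mathbb E_\pi\|v_H\|^2}{4\eta}.\tag{5}$$

Let $X_h=v_h+\frac1H\sum_{j\le h}g^\circ_{z_j,a_j}\in\mathcal X$. Its increment $v^{z_h}-v_{h-1}$ is a function of $s_h$. The conditional law of this increment has mean zero and depends only on $(s_{h-1},a_{h-1})$. Apply Lemma 1 with $b=1$ to each coordinate, and call the result $m_h$. By the last assertion of Lemma 1, $m_h$ is a function of $s_h$ that does not depend on the policy. This proves (a) and the stated ranges.

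Since $X_H=v_H+L-\bar L\mathbf 1$, we have $(|X_H(f)|-1)_+\le|v_H(f)|$ and $e=v_H+m_H-X_H$. Lemma 1 now gives
$$\mathbb E_\pi\|e\|^2\le4K\,\mathbb E_\pi\|v_H\|^2,\qquad\langle m_0,\mathbf 1\rangle=\mathbb E_\pi\langle m_H-X_H,\mathbf 1\rangle\ge-K\,\mathbb E_\pi\|v_H\|^2 .$$
Together with (5) and $\bar L\le1$, these prove (b) and (c). ∎

**The hard family.** Fix an integer $k\ge1$ and let $\alpha=1/k$. We define MDPs $M_f$ of horizon $kH$. The first $H$ steps follow Lemma 2, with $\phi(s_h)=z_h$. The remaining steps follow a fixed chain with observation $\bot$. The only nonzero reward is paid at step $H$. It equals $\pm10kH$ and has mean $H(m_H(f)-L(f))$.

To see that $M_f$ realizes $f$, put
$$V(s_h)=Hm_h(f)-\sum_{j<h}g_{z_j,a_j}(f)\qquad(h\le H),$$
and $V=0$ afterwards. By Lemma 2(a) and the choice of reward, the Bellman backup of $V$ at $(s_h,a)$ is $V(s_h)+f(z_h,a)$. Since $\max_af(z_h,a)=0$, we get $V=V^*$ and $A^*=f$. By Proposition 1, the regret of a policy $\pi$ in $M_f$, divided by the horizon $kH$, is $\alpha\,\mathbb E_\pi L(f)$.

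Let $M_0$ be the same MDP with mean reward $-H\bar L$. Given the history, the probability of a positive reward in $M_f$ lies in $[1/20,19/20]$. It differs from that in $M_0$ by $\alpha e(f)/20$. Bounding relative entropy by the $\chi^2$ divergence, the laws of one episode under $\pi$ satisfy
$$\mathrm{KL}(M_0^\pi\,\|\,M_f^\pi)\le \frac{I_f(\pi)}{19},\qquad I_f(\pi):=\alpha^2\,\mathbb E_\pi e(f)^2 .\tag{6}$$

### A.4 Proof of Theorem 2

**Upper bound.** Fix an admissible $d\le2D_H(\varepsilon)$, and set $\eta,b,\beta$ as in Algorithm 1. In each episode, run a strategy of expected cost at most $2\varepsilon$ for the current prior. Until we sum over episodes, expectations are conditional on earlier episodes and on the current MDP.

Let $x_h=w_h-\mathbf 1$. This is a martingale when $\mathcal F_{h-1}$ contains everything up to and including $s_h$, and the agent knows its conditional laws. So the agent can apply Lemma 1 to each coordinate. Write $x=x_H$ and $\tilde x=\tilde x_H$, and update the prior with $\tilde w=\mathbf 1+\tilde x$. For a strategy that splits only at the first step, this is step 4 of Algorithm 1.

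The residual is $Y=(G/H)\mathbf 1+L$, so $|Y(f)|\le11$. Subtracting $G/H$ from every score does not change the update. We may therefore use the scores
$$S(f)=\tilde w(f)Y(f)-G/H=\tilde x(f)Y(f)+L(f).$$
Proposition 1 with $\mu_h=1+\tilde x_h(f^*)$ gives
$$\mathbb ES(f^*)=(J^*-\mathbb EG)/H.\tag{7}$$

Since $\langle x,\mathbf 1\rangle=0$, we have $\langle S,\mathbf 1\rangle=\langle w_H,L\rangle+\langle\tilde x-x,Y\rangle$. By the martingale property, the first term has the same mean as the first term of (1). By Lemma 1, the second has mean at most
$$11K\,\mathbb E\|x\|^2/b\le\tfrac\eta2\mathbb E\|w_H\|^2.$$
Lemma 1 also gives $\mathbb E\|\tilde x\|^2\le4K\,\mathbb E\|x\|^2$. Using $\|w_H\|^2=1+\|x\|^2$, we obtain
$$\beta\,\mathbb E\|S\|^2\le\beta\big(242\,\mathbb E\|\tilde x\|^2+2\big)\le968K\beta\,\mathbb E\|w_H\|^2\le\tfrac\eta2\mathbb E\|w_H\|^2 .$$
Adding these bounds recovers the cost (1), so
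$$\mathbb E\big[\langle S,\mathbf 1\rangle+\beta\|S\|^2\big]\le2\varepsilon.\tag{8}$$

Next, $\beta|S(f)|\le\beta(88b+1)\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the logarithm of the normalizing constant in the update is at most $\beta\langle S,\mathbf 1\rangle+\beta^2\|S\|^2$. The probability of $f^*$ starts at $1/|F|$ and ends at most at $1$. Hence
$$\sum_{t=1}^TS_t(f^*)\le\frac{\log|F|}\beta+\sum_{t=1}^T\big(\langle S_t,\mathbf 1\rangle+\beta\|S_t\|^2\big),$$
where each inner product uses the prior of its episode. By (7) and (8), the expected regret is at most $H(2\varepsilon T+\log|F|/\beta)$. Taking $T=\lceil2000Kd\log|F|/\varepsilon^2\rceil$ gives accuracy $3\varepsilon$.

**Lower bound.** There is nothing to prove if $D_H(\varepsilon)=1$. Otherwise take $1\le d<D_H(\varepsilon)$, the hard family with $k=1$, and any agent with $T\le d/(2K)$ episodes.

Draw $f\sim p$. Let $P$ be the joint law of $f$ and the interaction with $M_f$, and let $P_0$ be the joint law of $f$ and the interaction with $M_0$. By the chain rule, (6) and Lemma 2(c),
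$$\mathrm{KL}(P_0\|P)\le K\eta T\le\varepsilon/2.$$
Let $Z=\frac1T\sum_tL_t(f)\in[0,1]$. Under $P_0$ the interaction is independent of $f$, so $\mathbb E_{P_0}Z\ge\varepsilon$. The Donsker–Varadhan inequality and $e^Z\le1+2Z$ give
$$\varepsilon\le\mathrm{KL}(P_0\|P)+\log\mathbb E_Pe^Z\le\varepsilon/2+2\,\mathbb E_PZ .$$
Thus the expected regret is at least $\varepsilon HT/4$ in some $M_f$. Hence $N_H^-(\varepsilon/5)>d/(2K)$, and we let $d\uparrow D_H(\varepsilon)$.

**Proof of (2).** If $d>D(\varepsilon)$, split once as in Algorithm 1 and then choose actions that minimize the weighted gap. The expected cost is at most $\varepsilon+\eta d=2\varepsilon$. So $D_H(\varepsilon)\le D(\varepsilon)$.

Conversely, let $d\le2\varepsilon^2H$ be admissible, and fix a prior and its strategy. Present at step $h$ an observation that attains the maximum in $u(w_{h-1})$. Put $\delta_h=w_h-w_{h-1}$. Since $\|g_{z,a}\|\le1$,
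$$\frac1H\langle w_h,g_{z_h,a_h}\rangle\ge\frac{u(w_{h-1})-\|\delta_h\|}H\ge\frac{u(w_{h-1})}H-\frac\eta2\|\delta_h\|^2-\frac1{2\eta H^2}.$$
Martingale increments are orthogonal, so $\sum_h\mathbb E\|\delta_h\|^2\le\mathbb E\|w_H\|^2$. Substituting in (1),
$$\frac1H\sum_h\mathbb E\,u(w_{h-1})+\frac\eta2\mathbb E\|w_H\|^2\le2\varepsilon+\frac1{2\eta H}\le3\varepsilon .$$
Both terms on the left are nonnegative. Let $w=w_{h-1}$ for an independent uniform $h\in\{1,\dots,H\}$. This is a split with $\mathbb E\,u(w)\le3\varepsilon$ and $\mathbb E\|w\|^2\le\mathbb E\|w_H\|^2\le6d$. Hence every admissible $d$ either exceeds $2\varepsilon^2H$ or is at least $D(3\varepsilon)/6$. ∎

### A.5 Proof of Theorem 1

Part (i) is the upper bound of Section A.4, applied to the one-split strategy with $d=2D(\varepsilon)$. Part (ii) follows from Theorem 2. For (iii), we dilute the hard family by a suitable factor $k$ and focus on hypotheses with a high initial value.

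Put $d=D(3\varepsilon)/7$, $\eta=\varepsilon/d$ and $\omega=\varepsilon/(8\Lambda)$. Taking $C$ large, we may assume $d\ge10^5K\Lambda$. By (2) there is an $H$ with $D_H(\varepsilon)>d$. Apply Lemma 2 at this horizon.

**Choosing the dilution.** The function $W(f)=(m_0(f)+\varepsilon/2)_+$ is at most $3$. By Lemma 2(b), its mean under $p$ is at least $\varepsilon/4$. Therefore
$$\int_{\varepsilon/8}^3p(W\ge y)\,dy\ge\frac\varepsilon8=\int_{\varepsilon/8}^3\frac\omega y\,dy .$$
So there is a $y>0$ such that $F'=\{W\ge y\}$ has mass $q\ge\omega/y$. Use the hard family with $k=\lceil1/q\rceil$, so that $q/2\le\alpha\le q$. Define
$$\rho(\pi)=\tfrac12\big(\alpha\,\mathbb E_\pi\bar L+\omega\big)\in[\omega/2,1].$$

By Lemma 2(a), $\mathbb E_\pi L(f)=\mathbb E_\pi\bar L+m_0(f)-\mathbb E_\pi e(f)$. For $f\in F'$ we have $m_0(f)\ge y-\varepsilon/2\ge y-\mathbb E_\pi\bar L/2$. Hence
$$\alpha\,\mathbb E_\pi L(f)\ge\rho(\pi)-\sqrt{I_f(\pi)}\qquad(f\in F').\tag{9}$$
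By Lemma 2(c) and $\alpha\le q$,
$$\sum_{f\in F'}\frac{p(f)}q\,I_f(\pi)\le\frac{\alpha^2}q\,16K\eta\,\mathbb E_\pi\bar L\le32K\eta\,\rho(\pi).\tag{10}$$

**A stopping argument.** Let $T_0=16/\omega^2$ and $T_1=d/(320K\varepsilon\omega)$. Our assumption on $d$ gives $T_1\ge2T_0$. Consider an agent with $T\in[T_0,T_1]$ episodes, and set $R=T\omega/2$. Then $R\ge1$ and $\sqrt T\le R/2$.

Draw the agent's random seed in advance. Its policy $\pi_t$ in episode $t$ is then determined by the seed and the earlier episodes. Let $\tau\le T$ be the first $t$ with $\sum_{i\le t}\rho(\pi_i)\ge R$. The sum up to $\tau$ is at most $R+1\le T\omega$. By (10), some $f\in F'$ satisfies
$$\mathbb E_{M_0}\sum_{t\le\tau}I_f(\pi_t)\le32K\eta T\omega\le\frac1{10}.$$

The event $E=\{\sum_{t\le\tau}I_f(\pi_t)\le1\}$ thus has probability at least $0.9$ under $M_0$. By (6) and the chain rule, the laws under $M_0$ and $M_f$ of the seed and the first $\tau$ episodes have relative entropy at most $1/190$. By Pinsker's inequality, $E$ has probability at least $0.8$ under $M_f$. On $E$, (9) and Cauchy–Schwarz give
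$$\sum_{t\le\tau}\alpha\,\mathbb E_{\pi_t}L(f)\ge R-\sqrt T\ge R/2 .$$
Every policy has nonnegative regret. So the expected regret in $M_f$, divided by the horizon, is at least $0.4R=T\omega/5$.

No agent therefore has accuracy $\omega/6$ on this family with $T\in[T_0,T_1]$. The same holds for $T<T_0$, because restarting such an agent would give that accuracy for a multiple of $T$ in $[T_0,2T_0]$. Since $\omega/6=\varepsilon/(48\Lambda)$,
$$N^-_{kH}\Big(\frac{\varepsilon}{48\Lambda}\Big)>T_1\ge\frac{D(3\varepsilon)}{2240K\varepsilon^2}.\qquad∎$$

### A.6 Proof of Proposition 2

We use one property of the Littlestone dimension (Littlestone, 1988). If a nonempty class of finite dimension is divided according to its answer at one observation, then at least one of the two parts has smaller dimension. The empty class has dimension $-1$.

**(a)** Let $e_1,\dots,e_j$, with $j\le r+1$, be an orthonormal basis of the span of $\mathbf 1$ and the gap vectors. Draw $f'\sim p$ and set $w=\sum_ie_i(f')e_i$. Then $\langle w,y\rangle=y(f')$ for every $y$ in the span, so $w$ is a weight and $u(w)=0$. Also $\mathbb Ew=\sum_i\langle e_i,\mathbf 1\rangle e_i=\mathbf 1$ and $\mathbb E\|w\|^2=j$.

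**(b)** Call a nonempty set of hypotheses *good* if, at every observation, all but an $\varepsilon$ fraction of its mass gives the same answer. A set that is not good divides into two parts of relative mass above $\varepsilon$, and one of them has smaller dimension. By induction, every nonempty set has a good subset of relative mass at least $\varepsilon^\ell$.

Remove such subsets repeatedly. After $\lceil\varepsilon^{-\ell}\log(1/\varepsilon)\rceil$ removals, at most $\varepsilon$ of the mass remains, and it forms a final part. In the split given by this partition, $u\le\varepsilon$ on the good parts and $u\le1$ on the final one. Hence $\mathbb E\,u\le2\varepsilon$, and $\mathbb E\|w\|^2$ is the number of parts.

In the remaining cases we take the uniform prior and write $u=u(w)$.

**(c)** Let $c_z=\frac1n\sum_{i\le z}w(i)$, so that $c_0=0$ and $c_n=1$. The two weighted gaps at $z$ are $c_z$ and $1-c_z$. If $u\le1/3$, no $c_z$ lies in $(1/3,2/3)$. Then some $w(i)\ge n/3$, and $\|w\|^2\ge n/9$. If $\mathbb E\,u\le1/6$, this happens with probability at least $1/2$.

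**(d)** Let $\hat w(z)=2^{-n}\sum_xw(x)(-1)^{x\cdot z}$. The smaller weighted gap at $z$ is $(1-|\hat w(z)|)/2$. By Parseval's identity,
$$\|w\|^2\ge2^n(1-2u)_+^2.\tag{11}$$
Jensen's inequality gives the claim.

**(e)** The actions are $1,\dots,n$. At an observation $j\in\{1,\dots,n\}$, let $q_x(j,a)=-\mathbb 1\{x_j\ne a\bmod2\}$. At an observation $y\in\{0,1\}^n$, let $q_x(y,a)=-\mathbb 1\{x_a=y_a\}$. These scores are affine in $x$. The gap at $(y,a)$ is $\mathbb 1\{x_a=y_a\}-\mathbb 1\{x=y\}$.

Given $w$, the observations of the first kind provide bits $y_j$ with $\langle w,\mathbb 1\{x_j\ne y_j\}\rangle\le u$ for all $j$. The observation $y$ provides an action $a$ with $\langle w,\mathbb 1\{x_a=y_a\}\rangle-2^{-n}w(y)\le u$. Adding the two inequalities with $j=a$ gives $w(y)\ge2^n(1-2u)$. So (11) holds again. ∎

### A.7 Proof of Corollary 1

A class of infinite Littlestone dimension contains $n$ thresholds for every $n$: there are observations $z_1,\dots,z_n$ and policies $\pi_1,\dots,\pi_n$ with $\pi_i(z_j)=\mathbb 1\{j\ge i\}$. This is a theorem of Shelah (see Alon et al., 2019). Restrict to such a subclass and its observations, with $n\ge H$. Theorem 1(ii) with $\varepsilon=1/18$, together with Proposition 2(c), gives $N_H^-(1/90)=\Omega(H)$.

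Now let $\Pi$ have finite dimension $\ell$, and let $\pi^*\in\Pi$ be the true policy. For a nonempty $\Pi'\subseteq\Pi$, let $\sigma_{\Pi'}$ give at each observation the answer whose part of $\Pi'$ has the larger dimension. The part that disagrees with $\sigma_{\Pi'}$ then has smaller dimension than $\Pi'$.

Grow a tree of subclasses from the root $\Pi$. At a node $\Pi'$, run $\sigma_{\Pi'}$ for $m$ episodes, and record in each the observation $z$ at a uniformly random step. For each recorded $z\ne\bot$, add the child $\{\pi\in\Pi':\pi(z)\ne\sigma_{\Pi'}(z)\}$ if it is nonempty. The tree has depth at most $\ell$ and at most $(m+1)^\ell$ nodes.

Suppose that $\pi^*\in\Pi'$ and that $\sigma_{\Pi'}$ has regret above $\varepsilon H$. By Proposition 1, each recorded observation is a mistake with probability above $\varepsilon$. So some child contains $\pi^*$, except with probability $(1-\varepsilon)^m$. Following such children from the root, we find that the tree contains a policy of regret at most $\varepsilon H$, except with probability $(\ell+1)(1-\varepsilon)^m$. Choose $m$ to make this probability at most $\varepsilon$.

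Since $|G|\le10H$, Hoeffding's inequality lets us estimate the values of all these policies within $\varepsilon H$, except with probability $\varepsilon$, from a number of episodes that depends only on $\ell$ and $\varepsilon$. Every policy has regret at most $H$, so the empirically best one has expected regret at most $5\varepsilon H$. Play it until the earlier episodes form at most an $\varepsilon$ fraction of the total. This gives accuracy $6\varepsilon$ with a number of episodes independent of $H$. ∎
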